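# A Short Proof and a Correction of Calvin's Convergence Rate under the Wiener Measure

Claude

*Autonomous unpublished manuscript*

We revisit Calvin's two-sided exponential estimate for the error of the P-algorithm on a Brownian path. The estimate involves a parameter sequence $\gamma_n$ and was stated for arbitrarily slow growth of $\gamma_n$. In that generality it is false: the upper bound on the error fails when $\limsup\gamma_n^2/\log n<1/8$. We give short proofs of the lower bound, for every admissible sequence, and of the upper bound, when $\liminf\gamma_n^2/\log n>2$. Both have the original constants, and the upper bound holds almost surely and at all large times. The main tool is a change of clock under which the algorithm becomes exact bisection.

*Key Words:* global optimization; P-algorithm; Brownian bridge.

## 1. INTRODUCTION

Suppose that the minimum $M$ of a standard Brownian motion $X$ on $[0,1]$ is to be estimated from values at successively chosen points. After $n$ observations, let $M_n$ be the least known value, $\Delta_n=M_n-M$ the error, and $\tau_n$ the least distance between two of the points. With points fixed in advance, the best average error is of order $n^{-1/2}$ (Ritter [11]). The P-algorithm, which goes back to Kushner [10], instead observes wherever the path is most likely to lie below a threshold $M_n-z_n$.

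Calvin [1] took $z_n=\min_{i\le n}\gamma_i\sqrt{\tau_i}$, where the positive constants $\gamma_n$ satisfy

$$\gamma_n\uparrow\infty,\qquad \frac{\gamma_n^2\log\gamma_n}{n}\to0. \tag{1}$$

He also assumed $\gamma_n/\gamma_{n+1}\to1$, which we do not need. His main theorem [1, Theorem 6.2] asserts that, along stopping times $n_k$ recalled in Section 3 and for every $\varepsilon>0$,

$$\exp\left(\frac{(1+\varepsilon)n_k}{2\gamma_{n_k}^2}\right)\Delta_{n_k}\xrightarrow{P}\infty \tag{2}$$

and

$$\exp\left(\frac{(1-\varepsilon)n_k}{16\gamma_{n_k}^2}\right)\Delta_{n_k}\xrightarrow{P}0. \tag{3}$$

Later papers analyze other algorithms. Calvin [3] and Calvin, Hefter, and Herzwurm [4] use midpoints and a different threshold, and [4] obtains every polynomial rate in $L_p$. Grill, Valko, and Munos [8] reach accuracy $\delta$ with $O(\log^2(1/\delta))$ expected observations. We know of no other proof of (2) or (3). In the opposite direction, Calvin [2] showed that no method with a fixed number $n$ of observations has average error of smaller order than $\exp(-cn/\log n)$; see [4, Section 1]. This already casts doubt on (3) for slowly growing $\gamma_n$.

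We prove (2) under (1) alone. We show that (3) is false for some admissible sequences, such as $\gamma_n=(\log(n+2))^{1/4}$, so the theorem cannot be proved as printed. We then prove (3), in a stronger form, under the added hypothesis $\liminf\gamma_n^2/\log n>2$. The order $\log n$ in this hypothesis is best possible, but we do not determine the best constant.

From [1] we take the subinterval scores, their bound at the times when $z_n$ drops, and the plan of comparing them with $\int(X-M+z_n)^{-2}$. The use of crossing probabilities in Lemma 3.2 and inequality (8) are adapted from [4]. Both papers trace each subinterval back to the split that created it. The simplification here is to read a score as the duration of a Brownian bridge. This removes the Markov chain limit theorem near the minimizer, the comparisons of interval lengths, and the tracking of scores as the threshold moves. The ergodic theorem replaces the Ray–Knight and Williams theorems.

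Section 2 defines the algorithm and the clock. Sections 3 and 4 compare the error with $z_n$ and $\tau_n$, and Section 5 treats the integral. Section 6 derives the rates and ends with the main theorem.

## 2. THE ALGORITHM AND ITS CLOCK

By a *method* we mean a sequence of distinct points $t_0=0,\ t_1=1,\ t_2,\ldots$ in $[0,1]$ such that $t_{n+1}$ is measurable with respect to $\mathscr F_n=\sigma(X(t_1),\ldots,X(t_n))$. As in [1, Fig. 1], the value $X(0)=0$ counts toward $M_n$. The points $t_0,\ldots,t_n$ cut $[0,1]$ into $n$ subintervals. Let $L_n$ be the piecewise linear interpolant of $X$ at these points.

We use two standard facts. First, given $\mathscr F_n$, the restrictions of $X-L_n$ to the subintervals are independent Brownian bridges. This follows by induction, since observing a bridge at a known point splits it into two independent bridges. Second, a Brownian bridge of duration $T$ from $a>0$ to $b>0$ stays positive with probability

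$$1-e^{-2ab/T}\le 2ab/T. \tag{4}$$

Let $h>0$ be $\mathscr F_n$-measurable and put $c=M_n-h$. If the $i$th subinterval is $[s,s+T]$, its *heights* are $a=X(s)-c$ and $b=X(s+T)-c$, and its *score* is

$$r_i=r_i^n(h)=\frac{T}{ab}. \tag{5}$$

On this subinterval define a clock $u$ and a process $\beta_i$ by

$$u(t)=\int_s^t\frac{dt'}{(L_n(t')-c)^2},\qquad X(t)-c=(L_n(t)-c)\bigl(1+\beta_i(u(t))\bigr). \tag{6}$$

The following is a form of Doob's transformation [7].

**LEMMA 2.1.** *For any method, the clock of the $i$th subinterval runs from $0$ to $r_i$. Given $\mathscr F_n$, the $\beta_i$ are independent Brownian bridges from $0$ to $0$ of durations $r_i$, and*

$$P(\Delta_n<h\mid\mathscr F_n)=\prod_{i=1}^n\bigl(1-e^{-2/r_i}\bigr)\le\frac{2}{\max_i r_i}. \tag{7}$$

*Proof.* Translate so that $s=0$, and write $\ell=L_n-c$. Integration gives

$$u(t)=\frac{t}{a\ell(t)},\qquad r_i-u(t)=\frac{T-t}{b\ell(t)}.$$

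For $t\le t'$, the centered Gaussian process $(X-L_n)/\ell$ therefore has covariance

$$\frac{t(T-t')}{T\ell(t)\ell(t')}=\frac{u(t)\,(r_i-u(t'))}{r_i},$$

which is that of the asserted bridge. Finally, $\Delta_n<h$ exactly when every $\beta_i$ stays above $-1$, so (4) gives (7). ∎

From now on *the algorithm* is the method of [1]: with $\gamma_n$ satisfying (1), the point $t_{n+1}$ maximizes $P(X(t)<M_n-z_n\mid\mathscr F_n)$, ties being broken by a fixed rule. We call this choice *step $n$*.

With $h=z_n$, the event in question is $\{\beta_i(u)<-1\}$. Its probability increases with the variance $u(r_i-u)/r_i$. Thus step $n$ selects a subinterval of maximal score

$$\rho^n=\max_i r_i^n(z_n)$$

and *bisects its clock*. By the formulas for $u$ and $r_i-u$, the two children have lengths in the ratio $a:b$.

## 3. CONVERGENCE

Let $D=\{m:z_{m+1}<z_m\}$. This set is infinite, because $0<z_n\le\gamma_n/\sqrt n\to0$. Since $t_{m+1}$ is $\mathscr F_m$-measurable, so are $z_{m+1}$ and the event $\{m\in D\}$. We first sharpen slightly the calculation in [1, Theorem 3.1].

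**LEMMA 3.1.** *If $m\in D$, then $\rho^m\le\max_i r_i^m(z_{m+1})\le2/\gamma_m^2$.*

*Proof.* The first inequality holds because scores decrease in $h$. For the second, note that $z_{m+1}=\gamma_{m+1}\sqrt{\tau_{m+1}}<\gamma_m\sqrt{\tau_m}$. Hence $\tau_{m+1}<\tau_m$, and $\tau_{m+1}$ is the length of the shorter child at step $m$. The parent has length $\rho^mab$, where its heights may be labeled so that $z_m\le a\le b$. Therefore

$$\frac{z_{m+1}^2}{\gamma_m^2}\ge\tau_{m+1}=\rho^mab\,\frac a{a+b}\ge\frac{\rho^mz_m^2}{2}.$$

Replacing $z_m$ by $z_{m+1}$ multiplies each height by at least $z_{m+1}/z_m$. So $r_i^m(z_{m+1})\le\rho^mz_m^2/z_{m+1}^2\le2/\gamma_m^2$. ∎

In particular $\rho^m\to0$ along $D$. Heights are bounded, so the mesh tends to zero and $\Delta_n\to0$ on every continuous path.

The time $n_k$ in (2) and (3) is the $k$th element of $D$ at which $(\rho^m)_{m\in D}$ attains a new minimum. We use only that $n_k$ is a finite stopping time, $n_k\in D$, and $n_k\ge k$.

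**LEMMA 3.2.** *If $\liminf\gamma_n^2/\log n>2$, then almost surely $\Delta_n<z_n$ for all large $n$.*

*Proof.* By (7) and Lemma 3.1,

$$P(m\in D,\ \Delta_m\ge z_{m+1})\le me^{-\gamma_m^2},$$

which is summable. By the Borel–Cantelli lemma, $\Delta_m<z_{m+1}$ for all large $m\in D$. For large $n$, let $m$ be the greatest element of $D$ less than $n$. Then $\Delta_n\le\Delta_m<z_{m+1}=z_n$. ∎

## 4. FURTHER PROPERTIES OF THE SUBINTERVALS

The results of this section hold for any method. The *normalized increment* of $[s,s+T]$ is $(X(s+T)-X(s))/\sqrt T$. Let $\xi_n$ be the largest absolute normalized increment of the $n$ subintervals. A subinterval adjacent to the best observation has length $T\ge\tau_n$, one height equal to $h$, and the other at most $h+\xi_n\sqrt T$. Consequently

$$\frac1{\max_i r_i^n(h)}\le\frac h{\sqrt{\tau_n}}\left(\frac h{\sqrt{\tau_n}}+\xi_n\right). \tag{8}$$

Increments over adaptively chosen subintervals need not be Gaussian, but their maximum obeys the usual Gaussian bound.

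**LEMMA 4.1.** *For $0<\lambda<1$ there is a constant $C$ such that $Ee^{\lambda\xi_n^2/2}\le Cn$ for all $n$.*

*Proof.* Split a subinterval with normalized increment $x$ in the ratio $\theta:1-\theta$. The normalized increments of the children have conditional laws $N(\sqrt\theta\,x,1-\theta)$ and $N(\sqrt{1-\theta}\,x,\theta)$. The means of $y\mapsto e^{\lambda y^2/2}$ under these laws are $f(\theta)$ and $f(1-\theta)$, where

$$f(\theta)=e^{x^2/2}\,v^{-1/2}e^{-w/v},\qquad v=1-\lambda+\lambda\theta,\qquad w=(1-\lambda)x^2/2.$$

Put $C=2(1-\lambda)^{-1/2}e^{3/(1-\lambda)}$. If $w<3$, then $f\le C/2$. If $w\ge3$, then $f$ is convex, since

$$\frac{d^2f}{dv^2}=\frac{w^2-3wv+3v^2/4}{v^4}\,f\ge0,$$

and so $f(\theta)+f(1-\theta)\le f(1)+f(0)$. In both cases

$$f(\theta)+f(1-\theta)\le e^{\lambda x^2/2}+C.$$

Thus the mean of $\sum e^{\lambda x^2/2}$, summed over all subintervals, grows by at most $C$ per step. It is at most $C$ when $n=1$. ∎

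**COROLLARY 4.1.** *Almost surely $\Delta_n\ge n^{-3}\sqrt{\tau_n}$ for all large $n$.*

*Proof.* By (7), (8), and Lemma 4.1, the inequality fails with probability at most $2n^{-3}E(1+\xi_n)=O(n^{-2})$. Apply the Borel–Cantelli lemma. ∎

## 5. ASYMPTOTIC BEHAVIOR OF THE SCORES

We measure the scores against the integral

$$A(h)=\int_0^1\frac{dt}{(X(t)-M+h)^2}.$$

Let $t^*\in(0,1)$ be the almost surely unique minimizer. We quote two classical results. By Denisov [6], each of the processes

$$\frac{X(t^*-st^*)-M}{\sqrt{t^*}},\qquad\frac{X(t^*+s(1-t^*))-M}{\sqrt{1-t^*}},\qquad0\le s\le1,$$

is a Brownian meander. By Imhof [9], the law of the meander is absolutely continuous with respect to that of $(R(s))_{0\le s\le1}$, where $R$ is the norm of a three-dimensional Brownian motion started at $0$. The ergodic argument below is the standard one for integrals of this kind; see, e.g., [5, Section 3].

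**LEMMA 5.1.** *Almost surely $A(h)\sim4\log(1/h)$ as $h\downarrow0$.*

*Proof.* Rescaling either side of $t^*$ to unit length only multiplies $h$ by a positive factor that does not depend on $h$. It therefore suffices to show that almost surely

$$J(h):=\int_0^1(R(t)+h)^{-2}\,dt\sim2\log(1/h).$$

The process $Z(s)=e^{s/2}R(e^{-s})$ is the norm of a stationary Ornstein–Uhlenbeck process, so it is ergodic. Also $EZ(0)^{-2}=1$, since $Z(0)^2$ is chi-squared with three degrees of freedom. Substituting $t=e^{-s}$ gives $J(h)=\int_0^\infty(Z(s)+he^{s/2})^{-2}\,ds$. Hence, for $h<\eta<1$,

$$\int_0^{2\log(\eta/h)}\frac{ds}{(Z(s)+\eta)^2}\le J(h)\le\int_0^{2\log(1/h)}\frac{ds}{Z(s)^2}+1.$$

Divide by $2\log(1/h)$, apply the ergodic theorem as $h\downarrow0$, and then let $\eta\downarrow0$ along a sequence. ∎

The next lemma says that an error below $h$ requires a total score of about $4\log(1/h)$. It will yield both (2) and the counterexample to (3).

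**LEMMA 5.2.** *Consider any method and any finite stopping times $N_k\ge k$. Let $\alpha>1/4$, and let $a_n>0$ be constants with $a_n\to0$ and $na_n\to\infty$. Put*

$$h_n=e^{-\alpha na_n},\qquad G_n=\Bigl\{\sum_{i=1}^n r_i^n(h_n)^2\le na_n^2\Bigr\}.$$

*Then $P(G_{N_k}\cap\{\Delta_{N_k}<h_{N_k}\})\to0$.*

*Proof.* Fix $\eta\in(0,1)$ with $(1-\eta)^{-2}<4\alpha$. For a bridge $\beta$ from $0$ to $0$ of duration $r$, set

$$W(\beta)=\int_0^r\frac{1_{\{\beta(u)<-\eta\}}}{(1+\beta(u))^2}\,du$$

if $\min\beta>-1$, and $W(\beta)=0$ otherwise. The variance of $\beta(u)$ is $\sigma^2=u(r-u)/r\le r/4$. Given $1+\beta(u)=x>0$, two applications of (4) bound the probability that $\min\beta>-1$ by $4x^2/(r\sigma^2)$. The factor $x^2$ cancels the singularity of the integrand. Since $P(\beta(u)<-\eta)\le15\sigma^6/\eta^6$, we obtain

$$EW(\beta)\le\int_0^r\frac4{r\sigma^2}\,\frac{15\sigma^6}{\eta^6}\,du\le\frac{4r^2}{\eta^6}. \tag{9}$$

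Now take $h=h_n$ in (6) and let $W_n=\sum_iW(\beta_i)$. On $\{\Delta_n<h_n\}$ we have $0<X-c\le X-M+h_n$, so

$$A(h_n)\le\int_0^1\frac{dt}{(X(t)-c)^2}=\sum_i\int_0^{r_i}\frac{du}{(1+\beta_i(u))^2}\le\frac{\sum_ir_i}{(1-\eta)^2}+W_n.$$

On $G_n$, the Cauchy–Schwarz inequality gives $\sum_ir_i\le na_n$. Thus on $G_n\cap\{\Delta_n<h_n\}$,

$$\frac{A(h_n)}{na_n}\le\frac1{(1-\eta)^2}+\frac{1_{G_n}W_n}{na_n}. \tag{10}$$

By (9), the last term has conditional mean at most $4a_n/\eta^6$ given $\mathscr F_n$. Summing over the events $\{N_k=n\}\in\mathscr F_n$ shows that its mean at $n=N_k$ is at most $4\eta^{-6}\sup_{n\ge k}a_n\to0$. The left side of (10) tends to $4\alpha>(1-\eta)^{-2}$ almost surely, by Lemma 5.1. Hence the probability that (10) holds at $n=N_k$ tends to zero. ∎

## 6. ASYMPTOTIC ERROR BOUNDS

The upper bound is a count: nearly every subinterval contributes a definite amount to the integral $A$.

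**PROPOSITION 6.1.** *Let $0<\kappa\le1$ and suppose that $\liminf\kappa^2\gamma_n^2/\log n>2$. Then the algorithm satisfies*

$$\liminf_{n\to\infty}\frac{\gamma_n^2}{n}\log\frac1{\Delta_n}\ge\frac1{8(1+\kappa)}\qquad\text{almost surely.}$$

*Proof.* Fix $\eta>0$ and put $q_j=1/(2(1+\kappa)\gamma_j^2)$. Since $z_j\le\gamma_j\sqrt{\tau_j}$, inequality (8) shows that $\rho^j\ge2q_j$ whenever $\xi_j\le\kappa\gamma_j$. Let $\beta$ be the bridge (6), with $h=z_j$, of the subinterval split at step $j$. Call step $j$ *good* if $\xi_j\le\kappa\gamma_j$ and $\beta\le\eta$ during the first and the last $q_j$ units of its clock.

A bridge of duration $r\ge2q_j$ can be written as $(1-u/r)B(ru/(r-u))$, with $B$ a Brownian motion. It therefore exceeds $\eta$ on $[0,q_j]$ with probability at most $P(\max_{[0,2q_j]}B>\eta)\le e^{-\eta^2/(4q_j)}$. By time reversal the same holds at the other end. Together with Lemma 4.1, for $\lambda$ close to $1$, this gives

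$$P(\text{step }j\text{ is not good})\le Cje^{-\lambda\kappa^2\gamma_j^2/2}+2e^{-\eta^2\gamma_j^2/2}=O(j^{-\delta})$$

for some $\delta>0$. The sum of $1/j$ over the steps that are not good thus has finite mean, and so is almost surely finite. By Kronecker's lemma and Lemma 3.2, almost surely all but $o(n)$ of the steps $j<n$ are good and satisfy $\Delta_j<z_j$.

Let $I$ be either child of such a step, and put $c=M_j-z_j$. Because the algorithm bisects the clock, $I$ contains a stretch of clock length $q_j$ on which $\beta\le\eta$. We have $c<M$ and $z_n\le z_j\le L_j-c$, so on this stretch

$$0<X-M+\eta z_n\le(X-c)+\eta(L_j-c)\le(1+2\eta)(L_j-c).$$

By the definition of the clock, $I$ contributes at least $q_j/(1+2\eta)^2$ to $A(\eta z_n)$. Moreover $q_j\ge q_n$.

Each of the $n$ subintervals present at time $n\ge2$ is a child of some step $j<n$, and each step has two children. Therefore, by Lemma 5.1,

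$$\frac{(n-o(n))\,q_n}{(1+2\eta)^2}\le A(\eta z_n)=(4+o(1))\log\frac1{z_n}.$$

Use $\Delta_n<z_n$ for large $n$, and let $\eta\downarrow0$ along a sequence. ∎

We next prove a version of the lower bound of [2] that holds in probability and at stopping times.

**PROPOSITION 6.2.** *For any method, any finite stopping times $N_k\ge k$, and any $b>1/2$,*

$$P\bigl(\Delta_{N_k}<\exp(-bN_k/\log N_k)\bigr)\to0.$$

*Proof.* Choose $2<p<p'<4b$. In Lemma 5.2 take $a_n=p'/\log n$ and $\alpha=b/p'$, so that $h_n=\exp(-bn/\log n)$.

Suppose that $P(\Delta_n<h_n\mid\mathscr F_n)\ge1/\log n$. By (7), every $r_i\le2\log n$, and $\sum_ie^{-2/r_i}\le\log\log n$. At most $n^{2/p}\log\log n$ of the scores can then exceed $p/\log n$. Hence

$$\sum_ir_i^2\le\frac{np^2}{\log^2n}+4n^{2/p}(\log n)^2\log\log n\le na_n^2$$

for all $n$ beyond a deterministic bound.

For such $n$ it follows that $P(\Delta_n<h_n\mid\mathscr F_n)<1/\log n$ on the complement of $G_n$. Summing over the events $\{N_k=n\}$ gives $P(G_{N_k}^c\cap\{\Delta_{N_k}<h_{N_k}\})\le1/\log k$ for large $k$. Lemma 5.2 handles $G_{N_k}$. ∎

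We arrive at the corrected form of [1, Theorem 6.2].

**THEOREM 6.1.** *Run the algorithm with any sequence $\gamma_n$ satisfying* (1).

(i) *The lower bound* (2) *holds for every $\varepsilon>0$.*

(ii) *If $\liminf\gamma_n^2/\log n>2$, then the upper bound* (3) *holds for every $\varepsilon>0$. In fact, as $n\to\infty$ through all integers,*

$$\exp\left(\frac{(1-\varepsilon)n}{16\gamma_n^2}\right)\Delta_n\to0\qquad\text{almost surely.}$$

*If $\gamma_n^2/\log n\to\infty$, then $16$ may be replaced by $8$.*

(iii) *If $\limsup\gamma_n^2/\log n<1/8$, then* (3) *is false for all sufficiently small $\varepsilon>0$: its left side tends to infinity in probability.*

*Proof.* (i) In Lemma 5.2 take $N_k=n_k$, $a_n=2/\gamma_n^2$, and $\alpha=(1+\varepsilon/2)/4$. Consider $n=n_k\in D$.

If $z_n\le h_n$, then Lemma 3.1 gives $r_i^n(h_n)\le\rho^n\le a_n$ for every $i$, so $G_n$ occurs. By Lemma 5.2, $\Delta_n\ge h_n$ in this case, outside an event whose probability tends to zero. If $z_n>h_n$, then Corollary 4.1 gives, almost surely for large $k$,

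$$\Delta_n\ge n^{-3}z_n/\gamma_n\ge n^{-4}h_n.$$

So with probability tending to one, the left side of (2) is at least $n^{-4}\exp(\varepsilon n/(4\gamma_n^2))$ at $n=n_k$. This tends to infinity. Indeed, separating the cases $\gamma_n\ge n^{1/4}$ and $\gamma_n<n^{1/4}$, we get from (1) that

$$\frac{\gamma_n^2\log n}{n}\le\max\left(\frac{4\gamma_n^2\log\gamma_n}{n},\frac{\log n}{\sqrt n}\right)\to0.$$

(ii) Apply Proposition 6.1 with $\kappa=1$, and note that $n/\gamma_n^2\to\infty$ and $n_k\to\infty$. If $\gamma_n^2/\log n\to\infty$, then $\kappa$ may be taken arbitrarily small.

(iii) For small $\varepsilon$ there are $b'>b>1/2$ such that $(1-\varepsilon)/(16\gamma_n^2)\ge b'/\log n$ for large $n$. By Proposition 6.2, the left side of (3) is at least $\exp((b'-b)n_k/\log n_k)$ with probability tending to one. ∎

We leave (3) undecided for sequences covered by neither (ii) nor (iii), for example $\gamma_n^2=\log(n+1)$. The choice $\gamma_n^2=3\log(n+1)$ gives $\Delta_n\le\exp(-n/(49\log n))$ for all large $n$, almost surely. By Proposition 6.2, no method improves on this except in the constant in the exponent.

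## REFERENCES

1. J. M. Calvin, A one-dimensional optimization algorithm and its convergence rate under the Wiener measure, *J. Complexity* **17** (2001), 306–344.
2. J. M. Calvin, A lower bound on complexity of optimization on the Wiener space, *Theoret. Comput. Sci.* **383** (2007), 132–139.
3. J. M. Calvin, An adaptive univariate global optimization algorithm and its convergence rate under the Wiener measure, *Informatica* **22** (2011), 471–488.
4. J. M. Calvin, M. Hefter, and A. Herzwurm, Adaptive approximation of the minimum of Brownian motion, *J. Complexity* **39** (2017), 17–37; arXiv:1601.01276.
5. N. Demni, A. Rouault, and M. Zani, Large deviations for clocks of self-similar processes, arXiv:1411.5543, 2014.
6. I. V. Denisov, A random walk and a Wiener process near a maximum, *Theory Probab. Appl.* **28** (1984), 821–824.
7. J. L. Doob, Heuristic approach to the Kolmogorov–Smirnov theorems, *Ann. Math. Statist.* **20** (1949), 393–403.
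8. J.-B. Grill, M. Valko, and R. Munos, Optimistic optimization of a Brownian, *in* "Advances in Neural Information Processing Systems 31," 2018; arXiv:1901.04884.
9. J.-P. Imhof, Density factorizations for Brownian motion, meander and the three-dimensional Bessel process, and applications, *J. Appl. Probab.* **21** (1984), 500–510.
10. H. J. Kushner, A new method of locating the maximum point of an arbitrary multipeak curve in the presence of noise, *J. Basic Engrg.* **86** (1964), 97–106.
11. K. Ritter, Approximation and optimization on the Wiener space, *J. Complexity* **6** (1990), 337–364.
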